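\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assump}{Assumption}

\newcommand{\EE}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\RR}{\mathbb R}
\newcommand{\Hh}{\mathcal H}
\newcommand{\Ff}{\mathcal F}
\newcommand{\Gg}{\mathcal G}
\newcommand{\Nn}{\mathcal N}
\newcommand{\Rr}{\mathcal R}
\newcommand{\Ll}{\mathcal L}
\newcommand{\Ee}{\mathcal E}
\newcommand{\Tt}{\mathcal T}
\newcommand{\oY}{\overline{\mathcal Y}}
\newcommand{\RML}{\mathcal R_{\mathrm{ML}}}
\newcommand{\Rad}{\mathrm{Rad}}
\newcommand{\one}{\mathbf 1}
\DeclareMathOperator*{\osc}{osc}

\title{Inductive node-level generalization from a single graph\\ without stability}
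\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A node-level predictor is often trained on one large graph and then applied to others. Keriven and Viegas recently bounded the estimation error in this setting for latent position graphs. Their theorem requires predictors that are stable when a node is modified, and it measures complexity by uniform covering numbers. They leave sharper approaches, such as Rademacher complexities, open.

We remove both requirements by changing the risk estimate. For every measurable kernel and every diverging degree, we bound the error by the \emph{classical} Rademacher complexity of the limit functions, plus a term that does not depend on the model class and that no learning rule can avoid in the worst case. For the square loss we obtain fast rates: for well-specified graph neural networks of degree $n\alpha_n$, the excess risk is $O(1/(n\alpha_n)+(\log n)/n)$, whereas the earlier bound is at least $1/\sqrt{n\alpha_n}$. Our rule selects a model separately for each input graph. We prove that this is necessary, and we find the optimal rate without stability for rules that commit to one model. Finally, one rule reaches the optimal risk on all latent position models of diverging degree, which is impossible at bounded degree.
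\end{abstract}

\section{Introduction}

In Graph Machine Learning, the training set of a \textbf{node-level task} often consists of a single graph. The predictions at its nodes are dependent, so the tools of classical Machine Learning (ML) do not apply directly. Keriven and Viegas \cite{KV} proposed a framework for this situation, in which a predictor is judged by its limit risk on large new graphs. Their main generalization theorem \cite[Sec.~3.3.3]{KV} bounds the estimation error on Latent Position Models (LPMs) under two conditions. The predictors must be \textbf{stable}, in the sense of bounded differences, and the class must have small \textbf{covering numbers}, uniformly over input graphs. Stability is verified there for two Graph Neural Networks (GNNs), and the estimation error of four other architectures is left open.

We show that neither condition is needed in order to learn. The usual empirical risk can fail without them, so we replace it. We match the training nodes to the nodes of the unlabelled input graph, according to the posterior law of their latent variables, and we evaluate the models on that graph. A sample from this posterior has the same law as the latent variables, so its entries are i.i.d. This makes symmetrization available again.

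\paragraph{Outline.} Sec.~\ref{sec:frame} recalls the framework. Sec.~\ref{sec:main} contains our main result, a \textbf{Rademacher bound without stability} (Thm.~\ref{thm:main}), followed by fast rates, a simpler estimator that uses the training graph alone, and lower bounds. Sec.~\ref{sec:gnn} treats GNNs and universal consistency. Tab.~\ref{tab} compares the rates. The proofs are in the Appendix.

\paragraph{Related work.} The closest work is \cite{KV}, which extends an analysis of graphs sampled from a manifold \cite{WCR} and builds on convergence results for GNNs \cite{KBV,CKTV}. Maurer and Pontil \cite{MP} prove symmetrization inequalities for nonlinear statistics, under conditions on both first and second differences. Other results concern the unlabelled nodes of the training graph itself. They include risk bounds for least-squares GNNs \cite{CDKS} and universally consistent classification for a class of positive definite kernels \cite{TSP}.

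Several of our tools are borrowed. Resampling latent variables from their posterior underlies multiple imputation \cite{Rubin} and the Nishimori identity \cite{ZK}. Learning under a known input distribution was studied in \cite{BI}. Least cut norm estimation appears in \cite{BCCG}, and the counting lemma in \cite{Lov}. Rooted subgraph densities describe the orbits of a graphon \cite{LS}, and have been used to identify latent positions \cite{SR}. We also use the median of means \cite{LM}, vertex exposure \cite{SS}, offset processes \cite{LRS}, layer peeling \cite{BM}, and the second moment and short cycle arguments of \cite{MNS}.

\section{Learning from a single latent position graph}\label{sec:frame}

\paragraph{Settings.} The latent variables $X=(x_1,\dots,x_n)$ are i.i.d.\ with law $P_x$ on a standard Borel space. We observe a graph $G=(A,Z)$ without loops, and labels $Y$. The features are $z_i=z(x_i)\in\RR^{d_z}$; noisy features are covered by appending them to $x_i$. Given a symmetric measurable kernel $w$ with values in $[0,1]$, the edges are either
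\[
\text{random: } a_{ij}\sim\mathrm{Ber}(\alpha_n w(x_i,x_j)),\qquad\text{or deterministic: } a_{ij}=w(x_i,x_j),\quad \alpha_n=1 .
\]
Given $X$, all edges and labels are independent, and $y_i\sim P_y(\cdot|x_i)$. The learner knows the type of edges and the sequence $\alpha_n\in(0,1]$, but not $P_x$, $P_y$, $z$ or $w$. Except in Thm.~\ref{thm:univ}(b), we assume $n\alpha_n\to\infty$.

\begin{assump}\label{ass}
Predictions lie in a compact convex set $\oY\subset\RR^q$ of diameter at most $1$. The loss $\ell(u,y)$ has values in $[0,1]$ and is $1$-Lipschitz in $u$.
\end{assump}

This assumption holds throughout. After rescaling, it covers the square loss with bounded labels and the cross-entropy with bounded logits. Unbounded outputs can be projected onto $\oY$. The symbol $\lesssim$ hides an absolute constant, and $\osc=\sup-\inf$.

\subsection{Risks and latent-convergence}

We use the notions of \cite{KV}. A \emph{predictor} $h$ is a measurable permutation-equivariant map that assigns a point of $\oY$ to each node of a graph of any size. Its empirical, expected and limit risks are
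\[
\hat\Rr(h)=\frac1n\sum_{i=1}^n\ell(h(G)_i,y_i),\qquad \Rr_n(h)=\EE\hat\Rr(h),\qquad \Rr(h)=\lim_{n\to\infty}\Rr_n(h).
\]
We write $\Rr^\star$ for the infimum of $\Rr(h)$ over all predictors for which the limit exists. A function $f$ on the latent space has the classical risk $\RML(f)=\EE\ell(f(x_1),y_1)$, whose infimum is $\RML^\star$. Conditioning on $(X,G)$ shows that $\Rr^\star\ge\RML^\star$.

We fix a class $\Hh$ that is \textbf{latent-convergent} at a known rate $r_n\to0$. This means that each $h\in\Hh$ has a limit $f_h$ with
\[
\EE\|h(G)_1-f_h(x_1)\|\le r_n\qquad\text{for all } n .
\]
Then $\Rr(h)=\RML(f_h)$. We set $\Ff=\{f_h:h\in\Hh\}$ and $\Rr^\Hh=\inf_{h\in\Hh}\Rr(h)$. We denote by $r_{m|n}$ the supremum over $\Hh$ of the same expectation, when $h$ is applied to the subgraph induced by the first $m$ of the $n$ nodes. If $\alpha_n$ is constant, then $r_{m|n}\le r_m$.

\paragraph{Learning rules.} A \emph{rule} maps the training data $(G,Y)$ of size $n$ to a predictor $\hat h$. It is \textbf{proper} if $\hat h\in\Hh$. We measure it by
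\[
\Ll_n(\hat h)=\limsup_{N\to\infty}\EE\,\Rr_N(\hat h).
\]
Whenever $\Rr(\hat h)$ exists, this is $\EE\Rr(\hat h)$, the expectation of the criterion of \cite{KV}.

\subsection{Background on the estimation error}

Call $\Hh$ \textbf{$\Delta$-stable} on a set $\Gg_n$ of graphs of size $n$ if $\sum_i\|h(G)_i-h(G')_i\|\le\Delta$ for all $h\in\Hh$ and all $G,G'\in\Gg_n$ that differ only in the feature and the edges of one node. This is the form in which \cite{KV} use their assumption. Let $p_n=\PP(G\notin\Gg_n)$, and let $\Delta^a$ be the analogous constant for one random edge. Let $\Nn_m(\epsilon)$ be the least size of an $\epsilon$-net of $\Hh$ for the supremum distance over all nodes of all possible $m$-node induced subgraphs of $G$. Our nets are always subsets of the class that they cover.

Up to terms in $p_n$, the theorem of \cite{KV} and their transferability bound give, with probability $1-\delta$,
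\begin{equation}\label{eq:KV}
\sup_{h\in\Hh}|\hat\Rr(h)-\Rr(h)|\lesssim r_n+\epsilon+(1+\Delta+\sqrt n\,\Delta^a)\sqrt{\frac{\log(\Nn_n(\epsilon)/\delta)}{n}} .
\end{equation}
The same bound follows for $\Rr(\hat h)-\Rr^\Hh$ when $\hat h$ minimizes $\hat\Rr$. This is the guarantee that we improve.

\section{Estimation error without stability}\label{sec:main}

\subsection{The transported risk}

Let $\Hh=\{h_1,h_2,\dots\}$ be countable, with repetitions allowed. Networks with rational weights are an example. We describe the output of our rule on an unlabelled input graph $G'=(A',Z')$ of size $N$.

\paragraph{Patterns.} For each $J\ge2$, fix partitions of $\RR^{d_z}$ and $[0,1]$ into at most $J$ Borel cells. We require that they refine each other as $J$ grows and that they generate the Borel sets. The \emph{pattern} $O_J$ of $G$ records the cell of each feature and a symbol for each pair of nodes. The symbol is $a_{ij}$ for random edges, and the cell of $a_{ij}$ for deterministic edges. There are at most $J^{n^2}$ patterns $o=((F_s)_{s},(c_{ss'})_{s<s'})$. Set
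\[
t_{o,i}(x)=\PP(O_J=o\mid x_i=x).
\]
By Bayes' formula, the law of $x_i$ given $O_J=o$ has density proportional to $t_{o,i}$ with respect to $P_x$.

\paragraph{Estimating the posterior.} The cut norm of an $N\times N$ matrix is $\|B\|_\square=N^{-2}\max_{u,v\in[-1,1]^N}|u^\top Bv|$. For random edges, let $\hat W$ be a symmetric matrix with entries in $[0,1]$ that is closest to $A'/\alpha_N$ in cut norm. We take the unique such matrix of least Frobenius norm, so that $\hat W$ is equivariant. Set $\hat B_1=\alpha_n\hat W$ and $\hat B_0=1-\alpha_n\hat W$, entrywise. For deterministic edges, set $\hat B_c(j,l)=\one\{a'_{jl}\in c\}$. Then define
\begin{equation}\label{eq:that}
\hat t_{o,i}(G')_j=\frac1{N^{n-1}}\sum_{\substack{\pi:[n]\to[N]\\ \pi(i)=j}}\ \prod_{s}\one\{z'_{\pi(s)}\in F_s\}\prod_{s<s'}\hat B_{c_{ss'}}(\pi(s),\pi(s')) .
\end{equation}

\begin{definition}\label{def:rule}
Let $\omega_N=r_N+(N\alpha_N)^{-1/2}$, $J_N=\max(2,\lfloor\log(1/\omega_N)\rfloor)$ and $o=O_{J_N}$. Let $(\Pi_{ij})_{j\le N}$ be the probability vector proportional to $\hat t_{o,i}(G')$, or the uniform one if $\hat t_{o,i}(G')=0$. The \textbf{transported risk} is
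\[
\widetilde\Rr(h)=\frac1n\sum_{i=1}^n\sum_{j=1}^N\Pi_{ij}\,\ell(h(G')_j,y_i).
\]
The \textbf{transport rule} is $\hat h(G')=h_{\hat k}(G')$, where $\hat k$ is the smallest minimizer of $\widetilde\Rr(h_k)$ over $k\le J_N$.
\end{definition}

Relabelling $G'$ does not change $\hat k$. Hence $\hat h$ is an equivariant predictor built from one labelled graph. Only differences of risks affect $\hat k$, so the relevant error is
\[
\Ee_n=\limsup_{N\to\infty}\ \EE\osc_{k\le J_N}\big(\widetilde\Rr(h_k)-\Rr(h_k)\big),
\]
where $G'$ is drawn from the LPM independently of the training data. Like the left side of \eqref{eq:KV}, it includes both the estimation and the transferability errors.

\subsection{Estimation error by Rademacher complexity}

Two quantities appear in our bound. The first is the Rademacher complexity of the limit class,
\[
\Rad_n(\Ff)=\EE\sup_{f\in\Ff}\frac1n\sum_{i=1}^n\langle\boldsymbol\sigma_i,f(x_i)\rangle ,
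\]
where the $\boldsymbol\sigma_i$ are independent and uniform on $\{\pm1\}^q$. For the second, let $\bar\ell(u,x)=\EE[\ell(u,y_1)\mid x_1=x]$ and
\[
\kappa_n=\EE\osc_{u\in\oY}\Big(\bar\ell(u,x_1)-\EE[\bar\ell(u,x_1)\mid G]\Big).
\]
It measures how well a graph of size $n$ determines the conditional risk of a node, when the model is known. \textbf{It does not depend on $\Hh$.}

\begin{theorem}[Estimation error without stability]\label{thm:main}
For every LPM, every countable latent-convergent class and every $n$, the transport rule satisfies
\begin{equation}\label{eq:main}
\Ll_n(\hat h)-\Rr^\Hh\ \le\ \Ee_n\ \le\ 12\,\Rad_n(\Ff)+2\kappa_n .
\end{equation}
Moreover, suppose that $\Ff$ has an $\epsilon$-net of size $M$ in $L^1(P_x)$, with $0<\epsilon\le1/2$. Whatever the value of $\kappa_n$:
\begin{enumerate}
\item[(a)] if $K=\lceil8\log(M/\epsilon)\rceil\le n$, then $\Ee_n\lesssim\Rad_n(\Ff)+\epsilon+r_{\lfloor n/K\rfloor|n}+K/n$;
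\item[(b)] if $\Hh$ is $\Delta$-stable on $\Gg_n$, then $\Ee_n\lesssim\Rad_n(\Ff)+\epsilon+r_n+(1+\Delta)\sqrt{(\log M)/n}+np_n$.
\end{enumerate}
\end{theorem}

The bound \eqref{eq:main} involves no stability constant, no covering number and no transferability rate. If the latent variables are observed, then $\kappa_n=0$ and it is the classical Rademacher bound. Parts (a) and (b) handle labels whose law the graph does not reveal.

Part (b) also shows that the theorem recovers the guarantee \eqref{eq:KV}. Apply it to a net of $\Hh$ of size $\Nn=\Nn_n(\epsilon)$. The best limit risk in the net is at most $\Rr^\Hh+\epsilon+2r_n$, and its Rademacher complexity is at most $\sqrt{2(\log\Nn)/n}$. We obtain the excess risk bound of \eqref{eq:KV} in expectation and without $\sqrt n\,\Delta^a$, up to the term $np_n$. This term is negligible in the examples of \cite{KV}, where $p_n$ is an arbitrary negative power of $n$.

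For the two usual losses, $\kappa_n$ is controlled by errors that are already present in the decomposition of \cite{KV}.

\begin{corollary}\label{cor}
Let $\ell$ be the square loss, with $f^\star(x)=\EE[y|x]\in\oY$, or the cross-entropy, with logits $f^\star(x)\in\oY$ whose softmax is $P_y(\cdot|x)$. For a constant $C$ depending only on $\oY$,
\[
\Ll_n(\hat h)-\Rr^\star\le C\Big(r_n+\Rad_n(\Ff)+\inf_{f\in\Ff}\EE\|f(x_1)-f^\star(x_1)\|\Big).
\]
\end{corollary}

Thus the three-term excess risk bound holds \textbf{with the estimation error of classical ML}.

\subsection{Fast rates}

For the square loss, the same rule goes below the order $n^{-1/2}$ of \eqref{eq:KV}.

\begin{theorem}\label{thm:fast}
Let $\ell(u,y)=\frac12\|u-y\|^2$ with labels in $\oY$. Set $f^\star(x)=\EE[y|x]$ and
$v_n=\EE\|f^\star(x_1)-\EE[f^\star(x_1)|G]\|^2$. If $\Ff$ has an $\epsilon$-net of size $M$ in supremum norm, the transport rule satisfies
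\[
\Ll_n(\hat h)-\RML^\star\lesssim(\Rr^\Hh-\RML^\star)+v_n+\epsilon+\frac{\log M}{n}.
\]
\end{theorem}

\subsection{Proper rules}

Stability can also be dropped if we must select one model from the training graph alone. Let $K\le n$ be odd, and fix $K$ disjoint sets of $m=\lfloor n/K\rfloor$ nodes. Apply $h$ to each induced subgraph, and let $\hat\Rr_{\mathrm{med}}(h)$ be the median of the $K$ empirical risks.

\begin{theorem}\label{thm:med}
For every latent-convergent class, with probability at least $1-\Nn_m(\epsilon)e^{-K/8}$,
\[
\sup_{h\in\Hh}|\hat\Rr_{\mathrm{med}}(h)-\Rr(h)|\le2\epsilon+6r_{m|n}+\frac2{\sqrt m}.
\]
\end{theorem}

Suppose that $\alpha_n$ is constant and $r_m\le m^{-\beta}$ with $\beta\le1/2$. Taking $K$ of order $\log(\Nn_m(\epsilon)/\delta)$ gives the error $\epsilon+(K/n)^\beta$. For $\beta=1/2$, this is the rate of \eqref{eq:KV} with the stability assumption removed.

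\subsection{Lower bounds}

\begin{proposition}\label{prop:lower}
Let $\oY=[0,1]$, $\ell(u,y)=|u-y|$, $\alpha_n\equiv1$, and fix $n\ge2$.
\begin{enumerate}
\item[(a)] There are an LPM and a class of $n+1$ predictors, with $r_m=1/m$, for which the minimizer of $\hat\Rr$ has $\Rr(\hat h)-\Rr^\Hh=1/2$ almost surely.
\item[(b)] Let $0<\beta\le1$ and $4\le M\le e^n$. There are a class of $M$ predictors and $M$ LPMs, all with $r_m=m^{-\beta}$, $\kappa_n=0$ and $\Rad_n(\Ff)\le n^{-1/2}$, with the following property. On one of these LPMs, any given proper rule has $\Rr(\hat h)-\Rr^\Hh\ge\frac14((\log M)/n)^\beta$ with probability at least $1/2$.
\item[(c)] Let $0<\tau<1$. There are a latent-convergent class of two predictors and two LPMs with $\kappa_n=\tau$, such that every rule has $\Ll_n(\hat h)-\Rr^\Hh\ge\kappa_n/2$ on one of them. With the square loss, the same example has $v_n=\tau/4$ and excess risk at least $v_n/2$.
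\end{enumerate}
\end{proposition}

By (a), the empirical risk has to be replaced. By (b), the rate of Thm.~\ref{thm:med} is optimal among proper rules for every $\beta\le1/2$, and no proper rule satisfies \eqref{eq:main}. By (c), the terms $\kappa_n$ and $v_n$ have the right order in the worst case.

\section{Application to GNNs}\label{sec:gnn}

\begin{table}[t]
\centering\small
\renewcommand{\arraystretch}{1.5}
\begin{tabular}{@{}p{5.7cm}cc@{}}
\toprule
\textbf{Setting} & \textbf{Bound from \cite{KV}} & \textbf{This paper}\\ \midrule
Square loss or cross-entropy, $f^\star\in\Ff$ & $r_n+(1+\Delta+\sqrt n\Delta^a)\sqrt{\frac{\log\Nn}{n}}$ & $r_n+\Rad_n(\Ff)$\\
Dense graphs, any labels, no stability & none & $r_{n/K}+\sqrt{K/n}$, $K\asymp\log\Nn$\\
Sum aggregation, square loss, $f^\star\in\Ff$ & $\frac1{\sqrt{n\alpha_n}}+\frac{\sqrt{\log n}}{\min(n\alpha_n,\sqrt n)}$ & $\frac1{n\alpha_n}+\frac{\log n}n$\\
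Sum aggregation, block model of Prop.~\ref{prop:gnn}(b), $n\alpha_n=C\log n$, $C$ large & $(\log n)^{-1/2}$, fixed widths & $n^{-1/2}$, all widths\\ \bottomrule
\end{tabular}
\caption{Excess risk over the class, transferability error included.}\label{tab}
\end{table}

\subsection{Sum aggregation}

Let $S=A/(n\alpha_n)$, $Z^{(0)}=Z$ with entries in $[-1,1]$, and
\[
Z^{(k)}=\rho\big(Z^{(k-1)}\theta_0^{(k)}+SZ^{(k-1)}\theta_1^{(k)}+1_n{b^{(k)}}^\top\big),\qquad 1\le k\le L,
\]
where $\rho$ is $1$-Lipschitz and $\rho(0)=0$. The output is scalar and clipped to $[0,1]$. The incoming weights and the bias of each unit have total $\ell_1$ norm at most $\Lambda$, where $\Lambda\ge1$. The limit network replaces $S$ by the operator $\mathbf Sf=\int w(\cdot,x)f(x)dP_x(x)$, as in \cite{KBV}.

\begin{proposition}\label{prop:gnn}
Let $n\ge2$ and $n\alpha_n\ge1$. The transport rule satisfies the following, with $C=C(L,\Lambda)$.
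\begin{enumerate}
\item[(a)] If $\Hh$ consists of these networks with rational weights and \textbf{all widths}, then
\[\Ll_n(\hat h)-\Rr^\Hh\le C\sqrt{\log(2d_z)/n}+2\kappa_n .\]
\item[(b)] Consider a stochastic block model whose blocks have distinct expected degrees, and where the law of a label depends only on the block. Then $\kappa_n\le8e^{-cn\alpha_n}$, where $c>0$ depends on the model.
\item[(c)] Let $\Hh$ be restricted to fixed widths, with $d_\Theta$ parameters. In the setting of Thm.~\ref{thm:fast}, if $f^\star$ is the limit of such a network with real weights, then
\[\Ll_n(\hat h)-\Rr^\star\le C\Big(\frac1{n\alpha_n}+\frac{d_\Theta\log(d_\Theta n)}n\Big).\]
\end{enumerate}
\end{proposition}

Unlike the corresponding result of \cite{KV}, this needs neither a Lipschitz kernel nor $n\alpha_n\gtrsim\log n$.

\subsection{Other aggregations}

For deterministic edges, \cite[Tab.~1]{KV} lists rates $r_n$ but no estimation error for attention, generalized means, maximum aggregation and invariant graph networks. Thm.~\ref{thm:med} applies to each of them. For any parametrization with $\log\Nn_m(\epsilon)=O(d_\Theta\log(m/\epsilon))$, take $\epsilon=1/n$ and $K$ of order $d_\Theta\log n$. With probability $1-1/n$, the error is then the listed rate, up to a power of $d_\Theta\log n$.

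\subsection{Universality on all LPMs}

In \cite{KV}, the whole excess risk is shown to vanish for four families of kernels with deterministic edges. Using \eqref{eq:that} as a positional encoding removes these restrictions. Let $\Tt$ be the $\sigma$-algebra on the latent space generated by the functions $t_{o,1}$, over all sizes, all $J$ and all patterns.

\begin{theorem}\label{thm:univ}
(a) If $n\alpha_n\to\infty$, then $\Rr^\star=\inf\{\RML(f):f\text{ is $\Tt$-measurable}\}$, and a single rule satisfies $\Ll_n(\hat h)\to\Rr^\star$ on \textbf{every} LPM.

(b) Let $\alpha_n=\min(1,d/n)$ with $d>2$, and $\ell(u,y)=|u-y|$ on $[0,1]$. There are two LPMs and $c>0$ such that, for all $n\ge2d$, every rule has $\Ll_n(\hat h)-\Rr^\star\ge c$ on one of them.
\end{theorem}

\section{Conclusion and outlooks}

Learning from one latent position graph obeys the classical Rademacher bound for the limit class, up to the term $\kappa_n$. Stability is not required. Uniform covering numbers of the class of graph predictors are needed only for proper rules.

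\paragraph{Outlooks.} Thm.~\ref{thm:main} is a statistical result about the limit risk. The sum \eqref{eq:that} is expensive, and our proof needs input graphs of size at least exponential in $n^2$ before that limit is approached. An efficient version would be valuable; the estimator of Thm.~\ref{thm:med} has neither drawback. We also do not know whether Thm.~\ref{thm:main}(a) is optimal for improper rules, or whether \eqref{eq:main} extends to kernels with a shrinking bandwidth.

\appendix
\section*{Appendix}

App.~\ref{app:gen} proves the results of Sec.~\ref{sec:main}, and App.~\ref{app:gnn} those of Sec.~\ref{sec:gnn}. Besides the inequalities of Hoeffding, Azuma and Bernstein \cite{BLM}, we use two standard facts. Let $\sigma_i$ be independent uniform signs.
\begin{itemize}
\item \emph{Symmetrization} \cite{BLM}. If $\psi_1,\dots,\psi_n$ are independent bounded random functions on a countable set, then
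\[\EE\sup_f\sum_i\pm(\psi_i(f)-\EE\psi_i(f))\le2\,\EE\sup_f\sum_i\sigma_i\psi_i(f)\quad\text{for either global sign.}\]
\item \emph{Contraction} \cite{Mau}. For fixed points $x_i$ and $1$-Lipschitz functions $\phi_i$ on $\RR^q$,
\[\EE\sup_f\sum_i\sigma_i\phi_i(f(x_i))\le\sqrt2\,\EE\sup_f\sum_i\langle\boldsymbol\sigma_i,f(x_i)\rangle .\]
\end{itemize}

\section{General theory: proofs}\label{app:gen}

\subsection{The transported risk estimates a posterior mean}

We write $x'_j$ for the latent variables of $G'$.

\begin{lemma}\label{lem:count}
For every pattern $o$ of size $n$ and every $i\le n$,
\[
\EE\frac1N\sum_{j=1}^N|\hat t_{o,i}(G')_j-t_{o,i}(x'_j)|\lesssim\frac{n^2}{\sqrt{N\alpha_N}} .
\]
\end{lemma}

\begin{proof}
The left side is at most $1$, and it is zero for $n=1$. We may therefore assume $n\ge2$ and $N\alpha_N\ge n^2$. Let $B_c(j,l)$ be the probability that two nodes with latent variables $x'_j,x'_l$ receive the symbol $c$ in a graph of size $n$. We first show that
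\begin{equation}\label{eq:cut}
\EE\|\hat B_c-B_c\|_\square\lesssim(N\alpha_N)^{-1/2}.
\end{equation}
For deterministic edges, the two matrices differ only on the diagonal, which contributes at most $1/N$. For random edges, let $W_{jl}=w(x'_j,x'_l)$ and condition on the $x'_j$. For $u,v\in\{\pm1\}^N$, the sum
\[\sum_{j<l}(a'_{jl}-\alpha_NW_{jl})(u_jv_l+u_lv_j)\]
has independent centered terms bounded by $2$, and variance at most $2\alpha_NN^2$. By Bernstein's inequality, its expected maximum over the $4^N$ pairs $(u,v)$ is $O(\sqrt{\alpha_NN^3}+N)$. Adding the diagonal gives $\EE\|A'/\alpha_N-W\|_\square\lesssim(N\alpha_N)^{-1/2}$. By minimality, $\|\hat W-W\|_\square\le2\|A'/\alpha_N-W\|_\square$, and \eqref{eq:cut} follows.

Let $T_j$ be the expression \eqref{eq:that} with $B$ in place of $\hat B$. We have
\[
\frac1N\sum_j|\hat t_{o,i}(G')_j-T_j|=\max_{v\in[-1,1]^N}\frac1N\sum_jv_j(\hat t_{o,i}(G')_j-T_j)\le\sum_{s<s'}\|\hat B_{c_{ss'}}-B_{c_{ss'}}\|_\square .
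\]
To see the inequality, replace $\hat B$ by $B$ for one pair $(s,s')$ at a time, and fix $\pi$ outside this pair. The other factors, including $v_{\pi(i)}$, then form the product of a function of $\pi(s)$ and a function of $\pi(s')$, both with values in $[-1,1]$.

Finally, at most a fraction $n^2/N$ of the maps in $T_j$ are not injective. Given $x'_j$, the average over the injective maps is a U-statistic of order $n-1$ in $N-1$ i.i.d.\ variables, with a kernel in $[0,1]$. Its mean is $t_{o,i}(x'_j)$ and its variance is at most $(n-1)/(N-1)\le n/N$. Hence $\EE|T_j-t_{o,i}(x'_j)|\le n^2/N+\sqrt{n/N}$.
\end{proof}

Draw $\tilde X$ from the law of $X$ given $O_J$, conditionally independently of $(X,G,Y)$. We will use two properties.
\begin{itemize}
\item[(P1)] $(\tilde X,O_J)$ has the law of $(X,O_J)$. In particular, the $\tilde x_i$ are i.i.d.\ with law $P_x$.
\item[(P2)] Given $(X,G,\tilde X)$, the labels are independent, with laws $P_y(\cdot|x_i)$.
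\end{itemize}
Define
\[
T(f)=\frac1n\sum_{i=1}^n\ell(f(\tilde x_i),y_i),\qquad \bar\Rr_J(f)=\EE[T(f)\mid O_J,Y].
\]

\begin{lemma}\label{lem:post}
For fixed $n$, as $N\to\infty$,
\[
\EE\max_{k\le J_N}|\widetilde\Rr(h_k)-\bar\Rr_{J_N}(f_{h_k})|\to0\qquad\text{and}\qquad\EE\Rr_N(\hat h)-\EE\Rr(h_{\hat k})\to0 .
\]
\end{lemma}

\begin{proof}
Condition on $(G,Y)$, let $o=O_{J_N}$, and fix $i\le n$ and $h\in\Hh$. Set
\begin{align*}
\hat a&=\frac1N\sum_j\hat t_{o,i}(G')_j\,\ell(h(G')_j,y_i), & \hat p&=\frac1N\sum_j\hat t_{o,i}(G')_j,\\
a&=\int t_{o,i}(x)\,\ell(f_h(x),y_i)\,dP_x(x), & p_o&=\int t_{o,i}\,dP_x .
\end{align*}
Here $p_o$ is the probability of the pattern $o$. The $i$-th terms of $\widetilde\Rr(h)$ and $\bar\Rr_{J_N}(f_h)$ are $\hat a/\hat p$ and $a/p_o$. Since $0\le\hat a\le\hat p$,
\[
p_o\,|\hat a/\hat p-a/p_o|\le|\hat a-a|+|\hat p-p_o| .
\]
This remains true when $\hat p=0$ and the ratio is replaced by any number in $[0,1]$. By Lemma~\ref{lem:count}, latent-convergence and the variance bound for i.i.d.\ averages, the right side has expectation $O(n^2\omega_N)$ over $G'$. The expectation of $1/p_o$ over $G$ is at most the number of patterns. Summing over $k\le J_N$, the first quantity is $O(n^2J_N^{n^2+1}\omega_N)$. It tends to zero because $J_N\le\log(1/\omega_N)$ for large $N$.

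For the second claim, let $\hat\Rr'$ be the empirical risk on $G'$ with its own labels. Then $\EE\Rr_N(\hat h)=\EE\hat\Rr'(h_{\hat k})$, and
\[\EE\max_{k\le J_N}|\hat\Rr'(h_k)-\Rr(h_k)|\le J_N(r_N+N^{-1/2})\to0.\qedhere\]
\end{proof}

\subsection{Proof of Thm.~\ref{thm:main}}

Since $\hat k$ minimizes $\widetilde\Rr$, we have $\Rr(h_{\hat k})\le\min_{k\le J_N}\Rr(h_k)+\osc_{k\le J_N}(\widetilde\Rr-\Rr)(h_k)$. As $J_N\to\infty$, Lemma~\ref{lem:post} gives $\Ll_n(\hat h)-\Rr^\Hh\le\Ee_n$. The same lemma and Jensen's inequality give
\begin{equation}\label{eq:red}
\Ee_n\le\limsup_{J\to\infty}\EE\osc_{f\in\Ff}\big(T(f)-\RML(f)\big).
\end{equation}
The $\sigma$-algebras of the $O_J$ increase and generate that of $G$. By martingale convergence, for every bounded random vector $V$,
\begin{equation}\label{eq:mart}
\EE[V|O_J]\to\EE[V|G]\quad\text{in }L^2 .
\end{equation}

\paragraph{Proof of \eqref{eq:main}.} Write $T(f)-\RML(f)=I_1(f)+I_2(f)+I_3(f)$, with
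\begin{align*}
I_1(f)&=\frac1n\sum_i\big[\ell(f(\tilde x_i),y_i)-\bar\ell(f(\tilde x_i),x_i)\big],\\
I_2(f)&=\frac1n\sum_i\big[\bar\ell(f(\tilde x_i),x_i)-\bar\ell(f(\tilde x_i),\tilde x_i)\big],\\
I_3(f)&=\frac1n\sum_i\bar\ell(f(\tilde x_i),\tilde x_i)-\RML(f).
\end{align*}
By (P2), the terms of $I_1$ are independent and centered given $(X,G,\tilde X)$. We apply symmetrization and contraction conditionally, and then average using (P1). This gives $\EE\osc I_1\le4\sqrt2\,\Rad_n(\Ff)$. By (P1), $I_3$ is a centered i.i.d.\ empirical process, and the same bound holds for it.

For $I_2$, let $\psi_i(u)=\EE[\bar\ell(u,x_i)|O_J]$. Then
\[
\osc_fI_2\le\frac1n\sum_i\Big[\osc_u\big(\bar\ell(u,x_i)-\psi_i(u)\big)+\osc_u\big(\bar\ell(u,\tilde x_i)-\psi_i(u)\big)\Big].
\]
By (P1) and exchangeability, $\EE\osc I_2\le2\,\EE\osc_u(\bar\ell(u,x_1)-\psi_1(u))$. The functions $\psi_1$ and $\EE[\bar\ell(\cdot,x_1)|G]$ are $1$-Lipschitz on the compact set $\oY$. Applying \eqref{eq:mart} on finite nets of $\oY$ shows that the expectation of their uniform distance tends to zero. Hence $\limsup_J\EE\osc I_2\le2\kappa_n$. Since $8\sqrt2\le12$, this proves \eqref{eq:main}.

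\paragraph{A reduction for (a) and (b).} Let $f^1,\dots,f^M$ be the net, and let $h^k\in\Hh$ have limit $f^k$. We claim that for \emph{any} $G$-measurable points $g_{ki}\in\oY$,
\begin{equation}\label{eq:Gamma}
\Ee_n\lesssim\Rad_n(\Ff)+\epsilon+\Gamma,\qquad\Gamma=\EE\max_{k\le M}\frac1n\sum_i\|g_{ki}-f^k(x_i)\| .
\end{equation}
Let $T_0(f)=\frac1n\sum_i\ell(f(x_i),y_i)$, and set
\[
U=\sup_{f,f'\in\Ff}\Big[\frac1n\sum_i\|(f-f')(\tilde x_i)\|-\|f-f'\|_{L^1}\Big],\qquad U'=\max_k\frac1n\sum_i\|f^k(\tilde x_i)-f^k(x_i)\| .
\]
If $\|f-f^k\|_{L^1}\le\epsilon$, then $|T(f)-T_0(f^k)|\le\epsilon+U+U'$ and $|\RML(f)-\RML(f^k)|\le\epsilon$. Therefore
\[
\osc(T-\RML)\le\osc(T_0-\RML)+4\epsilon+2U+2U' .
\]
By symmetrization, contraction and (P1), both $\EE\osc(T_0-\RML)$ and $\EE U$ are $O(\Rad_n(\Ff))$. By the triangle inequality and (P1),
\[\EE U'\le2\,\EE\max_k\frac1n\sum_i\big\|\EE[g_{ki}|O_J]-f^k(x_i)\big\|,\]
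which tends to $2\Gamma$ by \eqref{eq:mart}. With \eqref{eq:red}, this proves \eqref{eq:Gamma}.

\paragraph{Proof of (a).} Let $m=\lfloor n/K\rfloor$. For each node $i$, fix $K$ disjoint sets of $m-1$ other nodes. Add $i$ to each set, apply $h^k$ to the induced subgraph, and call the output at $i$ a \emph{vote}. Given $x_i$, the $K$ votes are i.i.d. Their conditional mean distance to $f^k(x_i)$ is a function $\mu_k(x_i)\in[0,1]$, with $\EE\mu_k(x_i)\le r_{m|n}$.

By Markov's inequality, a vote is at distance more than $4\mu_k(x_i)$ with conditional probability at most $1/4$. By Hoeffding's inequality and a union bound, the following holds with probability at least $1-Me^{-K/8}\ge1-\epsilon$: for all $k$, more than half of the votes at $i$ are within $4\mu_k(x_i)$ of $f^k(x_i)$. Call these votes good.

Let $g_{ki}$ be the center of a smallest ball that is centered at a vote and contains more than half of the votes. On the event above, this ball has radius at most $8\mu_k(x_i)$ and contains a good vote. Thus $\|g_{ki}-f^k(x_i)\|\le12\mu_k(x_i)$. The expected fraction of nodes $i$ at which the event fails is at most $\epsilon$. Using $e^t\le1+2t$ on $[0,1]$,
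\[
\Gamma\le\epsilon+\frac{12}n\,\EE\max_k\sum_i\mu_k(x_i)\le\epsilon+\frac{12}{n}\log\sum_k\big(\EE e^{\mu_k(x_1)}\big)^n\le\epsilon+24r_{m|n}+\frac{12\log M}n .
\]

\paragraph{Proof of (b).} Take $g_{ki}=h^k(G)_i$ and $e_k=\frac1n\sum_i\|g_{ki}-f^k(x_i)\|\in[0,1]$, so that $\EE e_k\le r_n$. Realize random edges as $a_{ij}=\one\{U_{ij}\le\alpha_nw(x_i,x_j)\}$ for $j<i$, with independent uniform variables $U_{ij}$. The variables $V_i=(x_i,(U_{ij})_{j<i})$ are independent. Replacing $V_i$ by an independent copy changes only the feature and the edges of node $i$. Let $e_k^{(i)}$ be the resulting value of $e_k$, and let $E_i$ be the event that both graphs lie in $\Gg_n$. The Doob decomposition of $e_k$ gives
\[
e_k-\EE e_k=\sum_i\EE[e_k-e_k^{(i)}\mid V_{\le i}]\le\sum_iD_{ki}+\sum_i\PP(E_i^c\mid V_{\le i}),
\]
where $D_{ki}=\EE[(e_k-e_k^{(i)})\one_{E_i}\mid V_{\le i}]$. Exchanging $V_i$ with its copy shows that $\EE[D_{ki}|V_{<i}]=0$. Stability gives $|D_{ki}|\le(1+\Delta)/n$. The last sum does not depend on $k$, and its mean is at most $2np_n$. Azuma's bound on exponential moments yields
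\[\Gamma\le r_n+(1+\Delta)\sqrt{2(\log M)/n}+2np_n,\]
and \eqref{eq:Gamma} concludes the proof. \qed

\subsection{Proof of Cor.~\ref{cor}}

For both losses, up to scaling, $\bar\ell(u,x)=a(u)-\langle u,\eta(x)\rangle+b(x)$ for some functions $a,b$. Here $\eta=\varphi\circ f^\star$, where $\varphi$ is the identity or the softmax, both of which are $1$-Lipschitz. Hence, for every $h\in\Hh$,
\[
\kappa_n\le C\,\EE\big\|\eta(x_1)-\EE[\eta(x_1)|G]\big\|\le2C\,\EE\|\eta(x_1)-\varphi(h(G)_1)\|\le2C\big(r_n+\|f_h-f^\star\|_{L^1}\big).
\]
Also $\Rr^\Hh-\Rr^\star\le\RML(f_h)-\RML(f^\star)\le C\|f_h-f^\star\|_{L^1}$. Insert both bounds in \eqref{eq:main}. \qed

\subsection{Proof of Thm.~\ref{thm:fast}}

Let $\xi_i=y_i-f^\star(x_i)$ and $b_i=f^\star(x_i)-f^\star(\tilde x_i)$. Since $x_i$ and $\tilde x_i$ are i.i.d.\ given $O_J$, \eqref{eq:mart} gives
\[
\nu_J:=\EE\|b_i\|^2=2\,\EE\big\|f^\star(x_1)-\EE[f^\star(x_1)|O_J]\big\|^2\to2v_n .
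\]
For $f\in\Ff$, write $g=f-f^\star$ and $g_i=g(\tilde x_i)$. Expanding the squares and using $|\langle g_i,b_i\rangle|\le\frac14\|g_i\|^2+\|b_i\|^2$,
\begin{equation}\label{eq:exp}
T(f)-T(f^\star)=\frac1n\sum_i\Big[\tfrac12\|g_i\|^2-\langle g_i,\xi_i\rangle-\langle g_i,b_i\rangle\Big]\ge Q(f)-\frac1n\sum_i\|b_i\|^2,
\end{equation}
where $Q(f)=\frac1n\sum_i[\frac14\|g_i\|^2-\langle g_i,\xi_i\rangle]$. By (P2), given $(X,G,\tilde X)$, the variables $\langle g_i,\xi_i\rangle$ are independent and centered, with ranges of length at most $\|g_i\|\le1$. Hoeffding's lemma, (P1) and the inequality $e^{-s}\le1-s/2$ on $[0,1]$ give
\[
\EE e^{-nQ(f)}\le\big(\EE e^{-\|g(x_1)\|^2/8}\big)^n\le e^{-n\|g\|_{L^2}^2/16}.
\]
So the maximum of $\|g\|_{L^2}^2/16-Q(f)$ over the net has expectation at most $(\log M)/n$. This expression is $2$-Lipschitz in $f$ for the supremum norm. With \eqref{eq:exp} and Jensen's inequality, we get
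\begin{equation}\label{eq:offset}
\EE\sup_{f\in\Ff}\Big[\tfrac1{16}\|f-f^\star\|_{L^2}^2-\bar\Rr_J(f)+\bar\Rr_J(f^\star)\Big]\le\nu_J+2\epsilon+\frac{\log M}n .
\end{equation}
Now fix $h\in\Hh$. The equality in \eqref{eq:exp} gives $\EE[\bar\Rr_J(f_h)-\bar\Rr_J(f^\star)]\le\frac34\|f_h-f^\star\|_{L^2}^2+\nu_J$. Let $\hat f$ be the limit of $h_{\hat k}$, and take $J=J_N$. For large $N$, $h$ is among the first $J_N$ models, so Lemma~\ref{lem:post} gives $\EE\bar\Rr_J(\hat f)\le\EE\bar\Rr_J(f_h)+o(1)$. Applying \eqref{eq:offset} at $\hat f$,
\[
\limsup_N\EE\|\hat f-f^\star\|_{L^2}^2\le12\|f_h-f^\star\|_{L^2}^2+64v_n+32\epsilon+\frac{16\log M}n .
\]
We conclude with the identity $\RML(f)-\RML^\star=\frac12\|f-f^\star\|_{L^2}^2$ and the second part of Lemma~\ref{lem:post}. \qed

\subsection{Proof of Thm.~\ref{thm:med}}

The $K$ labelled subgraphs are independent. On each of them, the empirical risk of a fixed $h_0\in\Hh$ has mean distance at most $s=r_{m|n}+1/(2\sqrt m)$ from $\Rr(h_0)$. By the inequalities of Markov and Hoeffding, $|\hat\Rr_{\mathrm{med}}(h_0)-\Rr(h_0)|\le4s$ with probability at least $1-e^{-K/8}$. Take a union bound over the net.

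If $h$ is within $\epsilon$ of a net point $h_0$, their medians differ by at most $\epsilon$. Moreover, $|\Rr(h)-\Rr(h_0)|\le\|f_h-f_{h_0}\|_{L^1}\le\epsilon+2r_{m|n}$. Adding the three bounds gives the result. \qed

\subsection{Proof of Prop.~\ref{prop:lower}}

\paragraph{(a)} Take $w=0$, $y=0$, and features uniform on $[0,1]$. Let $h_0\equiv1/2$. For $1\le j\le n$, let $h_j$ output $0$ everywhere if its input has exactly $n$ nodes and the fractional part of $\sum_iz_i$ lies in $[(j-1)/n,j/n)$. Otherwise, let it output $1$ everywhere. Then $h_j$ converges to the constant $1$ at rate $1/m$. One of the $h_j$ has empirical risk $0$ and limit risk $1$, whereas $\Rr^\Hh=1/2$.

\paragraph{(b)} Take $w=0$ and $y=0$. Let $\varrho=1-M^{-1/(2n)}\ge(\log M)/(4n)$. In model $\theta\in[M]$, the feature lies in $\{0,1\}^M$. Its coordinate $\theta$ is zero, and its other coordinates are independent $\mathrm{Ber}(\varrho)$ variables. Let $h_j$ output $\varrho^\beta\max_iZ_{ij}$ at every node. Its limit is the constant $\varrho^\beta\one\{j\ne\theta\}$. Its error at size $m$ is at most $\varrho^\beta e^{-\varrho m}\le m^{-\beta}$. The labels are constant and $\Ff$ consists of two constants, so $\kappa_n=0$ and $\Rad_n(\Ff)\le n^{-1/2}$.

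Draw $\theta$ uniformly. Given the data, $\theta$ is uniform among the zero columns of $Z$. Their number is $1+B$, with $B\sim\mathrm{Bin}(M-1,M^{-1/2})$. A proper rule therefore selects $h_\theta$ with probability at most $\EE\frac1{1+B}\le M^{-1/2}\le\frac12$. Any other choice has excess risk $\varrho^\beta$.

\paragraph{(c)} Let $x=(s,b)$, where $s$ is a uniform sign and $b\sim\mathrm{Ber}(\varrho)$ is independent of $s$, with $(1-\varrho)^n=\tau$. Take $z=sb$ and $w(x,x')=\one\{s=s'\}$. In model $\theta=\pm1$, the label is $y=(1+\theta s)/2$. The two predictors
\[
h_\pm(G)_i=\tfrac12\pm\tfrac12\operatorname{sign}\Big(z_i+\sum_{j\ne i}(2a_{ij}-1)z_j\Big)
\]
equal $(1\pm s_i)/2$ whenever $Z\ne0$. They are thus latent-convergent, and $\Rr^\Hh=0$. On the event $Z=0$, which has probability $\tau$, the sign $s_1$ is uniform given $G$. Hence $\kappa_n=\tau$ and $v_n=\tau/4$.

On this event, $(G,Y)$ has the same law in both models. The risks $\Rr_N$ of any fixed predictor in the two models add up to $1$ for the absolute loss, and to at least $1/4$ for the square loss. The two values of $\Ll_n(\hat h)$ therefore add up to at least $\tau$ and $\tau/4$, respectively. \qed

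\section{GNN examples and universality: proofs}\label{app:gnn}

\subsection{Proof of Prop.~\ref{prop:gnn}}

\paragraph{Latent-convergence.} We include a proof that is valid for measurable kernels and all widths. The limit $f$ of a unit in layer $k$ satisfies $|f|\le\Lambda^k$. Let $e_i$ be the absolute difference between the value of this unit at node $i$ and $f(x_i)$. We show by induction on $k$ that
\begin{equation}\label{eq:mom}
\|e_1\|_{L^p}\le C(p,k,\Lambda)\,(n\alpha_n)^{-1/2}\qquad\text{for all }p\ge1 .
\end{equation}
The input layer has no error. Let $\zeta=|\sum_jS_{1j}f(x_j)-\mathbf Sf(x_1)|$. Given $x_1$, the sum has independent terms bounded by $\Lambda^k/(n\alpha_n)$, variance at most $\Lambda^{2k}/(n\alpha_n)$, and bias at most $\Lambda^k/n$. Bernstein's inequality gives $\|\zeta\|_{L^p}\le C_p\Lambda^k(n\alpha_n)^{-1/2}$. It also bounds each moment of $D=\sum_jS_{1j}$ by a constant. By Jensen's inequality, Cauchy--Schwarz and exchangeability,
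\begin{align*}
\EE(Se)_1^p\le\EE\sum_jS_{1j}D^{p-1}e_j^p&\le\big(\EE D^{2p-1}\big)^{1/2}\Big(\EE\sum_jS_{1j}e_j^{2p}\Big)^{1/2}\\
&=\big(\EE D^{2p-1}\big)^{1/2}\big(\EE De_1^{2p}\big)^{1/2}\le C_p\|e_1\|_{L^{4p}}^p .
\end{align*}
The error of a unit in layer $k+1$ is bounded by a combination of terms $e_1$ and $(Se)_1+\zeta$ from layer $k$, with nonnegative weights of sum at most $\Lambda$. Minkowski's inequality completes the induction. Clipping does not increase the error, so we may take $r_n=C(n\alpha_n)^{-1/2}$.

\paragraph{(a)} Let $\gamma_k=\EE\sup_f|\frac1n\sum_i\sigma_if(x_i)|$, where $f$ ranges over all limit units of layer $k$. We have $\gamma_0\le\sqrt{2\log(2d_z)/n}$. Moreover,
\[
\EE\sup_{|f|\le\Lambda^k}\Big|\frac1n\sum_i\sigma_i\mathbf Sf(x_i)\Big|\le\Lambda^k\int\EE\Big|\frac1n\sum_i\sigma_iw(x_i,x)\Big|\,dP_x(x)\le\frac{\Lambda^k}{\sqrt n}.
\]
The preactivations form a symmetric class that contains $0$, and $\rho(0)=0$. Contraction therefore gives $\gamma_{k+1}\lesssim\Lambda(\gamma_k+\Lambda^k/\sqrt n)$. Thus $\Rad_n(\Ff)\le C\sqrt{\log(2d_z)/n}$, and \eqref{eq:main} applies.

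\paragraph{(b)} If node $1$ is in block $b$, its degree has law $\mathrm{Bin}(n-1,\alpha_n\bar w_b)$, where the numbers $\bar w_b$ are distinct. Let $\hat b$ be the block whose expected degree is closest to the observed one. By Bernstein's inequality, $\hat b$ is wrong with probability at most $2e^{-cn\alpha_n}$. Since $\hat b$ is a function of $G$, the triangle and Jensen inequalities give
\[\kappa_n\le2\,\EE\osc_u\big(\bar\ell(u,x_1)-\bar\ell(u,\hat b)\big)\le8e^{-cn\alpha_n}.\]

\paragraph{(c)} By induction on the layers, changing every weight by at most $\tau$ changes the limit function by at most $Cd_\Theta\tau$ in supremum norm. Hence $\Rr^\Hh=\RML^\star=\Rr^\star$, and $\Ff$ has a $(1/n)$-net with $\log M\le Cd_\Theta\log(d_\Theta n)$. Applying \eqref{eq:mom} with $p=2$ to the network whose limit is $f^\star$ gives $v_n\le C/(n\alpha_n)$. Now use Thm.~\ref{thm:fast}. \qed

\subsection{Proof of Thm.~\ref{thm:univ}(a)}

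Let $\Rr_\Tt$ be the infimum in the statement. We first show that $\Rr_n(h)\ge\Rr_\Tt$ for all $h$ and $n$. By rounding to finer and finer nets of $\oY$, we may assume that $h$ takes finitely many values $u_s$. The patterns generate the Borel sets of graphs. By the monotone class theorem, $\pi_s(x)=\PP(h(G)_1=u_s\mid x_1=x)$ is therefore $\Tt$-measurable. Let $\psi_s$ be the conditional expectation of $\bar\ell(u_s,\cdot)$ given $\Tt$, under $P_x$. Then
\[
\Rr_n(h)=\sum_s\int\pi_s\,\bar\ell(u_s,\cdot)\,dP_x=\sum_s\int\pi_s\psi_s\,dP_x\ge\int\min_s\psi_s\,dP_x\ge\Rr_\Tt ,
\]
because the last integral is the risk of the $\Tt$-measurable function that selects a minimizing $u_s$.

Next, enumerate as $h_1,h_2,\dots$ the predictors of the following form. At each node, apply a polynomial map with rational coefficients to finitely many encodings $\hat t_{o,1}$, and project the result onto $\oY$. By Lemma~\ref{lem:count}, $h_k$ is latent-convergent at rate $C_k(n\alpha_n)^{-1/2}$, where $C_k$ does not depend on the LPM. Its limit is the same function of the $t_{o,1}$. These limits are dense in $L^1$ among the $\Tt$-measurable functions with values in $\oY$. Indeed, martingale convergence reduces to functions of finitely many $t_{o,1}$, and polynomials are dense in $L^1$ of any probability measure on a cube. Hence $\inf_k\Rr(h_k)=\Rr_\Tt=\Rr^\star$.

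Let $M_n$ be the largest integer with $\sum_{k\le M_n}(1+C_k)\le(n\alpha_n)^{1/4}$, or $1$ if there is none. Then $M_n\to\infty$, and for large $n$,
\[\EE\max_{k\le M_n}|\hat\Rr(h_k)-\Rr(h_k)|\le(n\alpha_n)^{-1/4}.\]
The rule that minimizes $\hat\Rr(h_k)$ over $k\le M_n$ is therefore consistent. \qed

\subsection{Proof of Thm.~\ref{thm:univ}(b)}

Choose $\gamma>0$ such that $\lambda=d/(2+2\gamma)>1$ and $8\gamma^2d\le1$. Let $x=(s,t)$ be uniform on $\{0,1\}\times\{\pm1\}$, with constant features and
\[
w(x,x')=\one\{s=s'\}\,\frac{1+\gamma stt'}{1+\gamma}.
\]
The label is $s$ in model $+$ and $1-s$ in model $-$. The risks of a predictor at size $N$ in these models are $\frac12\mp b_N(h)$, where
\[b_N(h)=\tfrac12\EE[h(G')_1\mid s'_1=1]-\tfrac12\EE[h(G')_1\mid s'_1=0].\]
Let $\beta_N=\max_hb_N(h)$ and $\beta=\liminf_N\beta_N$. Replacing $h$ by $1-h$ shows that $|b_N|\le\beta_N$. Scaling down a maximizer at each size gives a predictor with $b_N\to\beta$. Thus $\Rr^\star\le\frac12-\beta$ in both models.

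\paragraph{The training graph does not identify the model.} Let $p=2\lambda/n\le1/2$. Given $Y$, one label class is an Erd\H os--R\'enyi graph of parameter $p$. The other, of size $m\le n$, has edge probabilities $p(1+\gamma t_it_j)$. Let $\varrho=\gamma^2p/(1-p)$, so that $\varrho m\le1/4$. The likelihood ratio of this second class with respect to the Erd\H os--R\'enyi law has second moment
\[
\EE\prod_{i<j\le m}(1+\varrho\,\sigma_i\sigma_j)\le\EE e^{\varrho(\sum_i\sigma_i)^2/2}\le(1-\varrho m)^{-1/2}\le\tfrac54 .
\]
Each model is thus within total variation $1/4$ of the law in which both classes are Erd\H os--R\'enyi. So the two laws of $(G,Y)$ are within total variation $1/2$ of each other. For any rule, the two values of $\EE\Rr_N(\hat h)$ then add up to at least $1-\beta_N$. In one of the models, $\Ll_n(\hat h)\ge\frac12-\frac\beta2\ge\Rr^\star+\frac\beta2$.

\paragraph{Triangles give $\beta>0$.} We work in a graph of size $N$. Let $T$ be the number of triangles in the component of node $1$, and condition on $s_1=a$. Triangles through node $1$ contribute $O(1/N)$ to the mean of $T$. The expected number of other triangles in class $a$ tends to $\lambda^3(1+a\gamma^3)/6$.

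Condition on $x_1,\dots,x_4$, all in class $a$. The event that a path joins node $1$ to the set $\{2,3,4\}$ does not depend on the edges inside this set. To find its probability, consider the graph $H$ induced by the other nodes of class $a$. We use the following result \cite[Secs.~3.1 and 9]{BJR}. In an irreducible supercritical block model with edge probabilities proportional to $1/N$, the fraction of each type that lies in the largest component converges in probability to the survival probability of the associated branching process started from that type. The second largest component has size $o_P(N)$.

Here both types $t=\pm1$ have a Poisson$(\lambda)$ total number of children. Both fractions therefore tend to the positive solution of $\zeta=1-e^{-\lambda\zeta}$. Given $H$ and its types, the four nodes attach to the largest component independently, each with a probability that tends to $\zeta$. The probability that two of them attach to the same smaller component is $O(N^{-2}\sum_C|C|^2)=o_P(1)$, where $C$ ranges over these components. Direct edges from node $1$ have probability $O(1/N)$. The path thus exists with probability tending to $\chi=\zeta(1-(1-\zeta)^3)>0$, and
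\[
\EE[T\mid s_1=a]\to\chi\lambda^3(1+a\gamma^3)/6 .
\]
The total number of triangles has a bounded second moment, so $\EE(T-M)_+=O(1/M)$ uniformly in $N$. For a large constant $M$, the predictor that outputs $\min(T,M)/M$, computed in the component of each node, has $\liminf_Nb_N>0$. Hence $\beta>0$, and we take $c=\beta/2$. \qed

\end{document}
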